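# Polylogarithmically Many Rounds Away from Equilibrium in Games with Nonnegative Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anagnostides, Panageas, Farina and Sandholm showed that, in games whose sum of regrets is nonnegative, optimistic mirror descent has bounded second-order path length and visits an $\epsilon$-Nash equilibrium within $O(1/\epsilon^2)$ rounds. We improve the dependence on $\epsilon$ exponentially, for the same games and the same feedback. We construct uncoupled no-regret dynamics in which, simultaneously for every $\epsilon$, *all but* $\mathrm{poly}(d,\log(1/\epsilon))$ rounds are $\epsilon$-Nash equilibria, where $d$ is the total number of actions. The path length of every positive order is bounded, dynamic regret is $O(1)$, and play converges to a single equilibrium. If $\epsilon$ is given, the players can stop at an $\epsilon$-equilibrium after $\mathrm{poly}(d)\log(1/\epsilon)$ rounds, even with finite-precision feedback. These dynamics signal through the players' strategies. For constant-sum polymatrix games we also give deterministic dynamics without messages, whose equilibrium gap in every round $t$ is at most $6d^{3/2}\exp(-t/(12d^{3/2}))$. None of the bounds involves a condition number.

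## 1 Introduction

A regret bound describes the average of past play, and by itself says little about the strategies in use at a given time. Anagnostides, Panageas, Farina and Sandholm [APFS22] connected the two in games where the players' regrets have a nonnegative sum. This class contains constant-sum polymatrix and strategically zero-sum games, as well as nonmonotone games with nonconvex equilibrium sets. Their main theorem bounds $\sum_t\|x^{(t)}-x^{(t-1)}\|^2$ for algorithms such as *optimistic mirror descent (OMD)*. They deduce $O(1)$ regret, and that one of the first $O(1/\epsilon^2)$ iterates is an $\epsilon$-Nash equilibrium [APFS22, Theorem 3.1, Corollary 3.3, Theorem 3.4].

To our knowledge, all later learning guarantees for this class remain polynomial in $1/\epsilon$. Linear rates are known in subclasses, with constants that depend on the instance [WLZL21, LBA+26]. A *centralized* ellipsoid algorithm, however, finds an $\epsilon$-equilibrium in time polynomial in the dimension and $\log(1/\epsilon)$ [AFSZ25]. This leads to our first question: *Can players who see only their own utilities be equally fast?*

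For learning, one good iterate is not enough. The ellipsoid guarantee does not say how many of the queried points are far from equilibrium, and players pay for every query. We therefore also ask: *How few rounds of an infinite interaction need to be spent away from equilibrium?*

### 1.1 Overview of our Contributions

Our main result (Theorem 3.1) is that $\mathrm{poly}(d,\log(1/\epsilon))$ rounds with equilibrium gap above $\epsilon$ suffice, for all $\epsilon$ at once. The same bound holds for the number of moves longer than $\epsilon$. The analysis of [APFS22] gives $O(1/\epsilon^2)$ for both counts. As a consequence, their second-order path length bound becomes a bound of every positive order, constant regret becomes constant dynamic regret, and the iterates converge pointwise (Corollary 3.3). The theorem also covers nonnegative *weighted* sums of regrets, and hence harmonic games, with polylogarithmic dependence on the weights.

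When the accuracy is fixed in advance, the dependence on $\log(1/\epsilon)$ is linear, and polynomially many bits of each observed utility suffice (Theorem 3.5).

Finally, for all five concrete classes in [APFS22, Proposition 3.2], we obtain a linear rate that holds in every round and depends only on $d$ (Theorem 4.1).

These results concern new dynamics. Some change of algorithm is necessary: under OMD with learning rate $\eta$, a player whose two actions always pay $4\epsilon$ and $0$ moves by $O(\eta\epsilon)$ per round, and needs $\Omega(1/(\eta\epsilon))$ rounds from the uniform strategy. The change has a price. All players must follow a common protocol, whereas [APFS22] allows different variants of OMD. In Section 3 they also signal through their strategies, and the polynomial in Theorem 3.1 has high degree.

### 1.2 Further Related Work

Zhou, Dong and Wang [ZDW25] extended the $O(1/\epsilon^2)$ bound to nonnegative weighted regret, and proved pointwise convergence when the equilibrium set is discrete. In harmonic games, Legacci et al. [LMP+24] proved asymptotic convergence. Lazarsfeld et al. [LBA+26] obtained an instance-dependent linear rate there under a regularity condition. Uniform last-iterate rates of $O(1/\sqrt t)$ and $O(1/t)$ are known in monotone and zero-sum polymatrix games [COZ22, CZ23, CLWZ25].

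The closest work is [AFSZ25]. From it we take the duality with the Minty condition, the idea of absorbing the weights by a change of variables, and the use of an extra-gradient step to obtain a strict cut. Retaining all past cuts appears in the centralized, asymptotic result of Ye and He [YH15]. Our Lemma 3.2 is related to nested convex body chasing, particularly the recursive cutting-plane method of [ABC+19]. That work bounds total movement, while we count moves at every scale. The possibility of signalling through mixed strategies is well known [DDK11].

Section 4 combines classical short-step path following [KMY89, RV92] with the minimal-polynomial technique used for linear systems [Wie86] and finite-time consensus [SH07].

## 2 Preliminaries

**Conventions.** The norm $\|\cdot\|$ is Euclidean, and $\mathbb B(c,r)$ is a closed Euclidean ball. Subscripts refer to players and superscripts to time. In formal statements, $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide only universal constants.

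**Normal-Form Games.** There are $n\ge2$ players. Player $i$ has an action set $\mathcal A_i$ of size at least two and a utility $u_i$ with values in $[-1,1]$, extended multilinearly to mixed profiles. Put $d=\sum_i|\mathcal A_i|$ and $\mathbf u_i(x)=(u_i(a,x_{-i}))_{a\in\mathcal A_i}$. Define
$$\operatorname{gap}(x)=\sum_{i=1}^n\Big(\max_{a\in\mathcal A_i}u_i(a,x_{-i})-u_i(x)\Big).$$
A profile with gap at most $\epsilon$ is an $\epsilon$-Nash equilibrium.

**Uncoupled Dynamics.** In round $t$, player $i$ chooses $x_i^{(t)}\in\Delta(\mathcal A_i)$ and observes only $\mathbf u_i^{(t)}=\mathbf u_i(x^{(t)})$, as in [APFS22]. Observations are exact except in Theorem 3.5. In Section 3, players have private randomness and know their own index, the numbers of actions, and the parameter $W$ below.

**Regret.** Let $\operatorname{Reg}_i^T=\max_{x_i}\sum_{t\le T}\langle x_i-x_i^{(t)},\mathbf u_i^{(t)}\rangle$. *Dynamic* regret takes the maximum separately in each round. An algorithm has the $(\alpha,\beta,\gamma)$-RVU property if, for all utility sequences,
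$$\operatorname{Reg}_i^T\le\alpha+\beta\sum_{t\le T}\|\mathbf u_i^{(t)}-\mathbf u_i^{(t-1)}\|_\infty^2-\gamma\sum_{t\le T}\|x_i^{(t)}-x_i^{(t-1)}\|_1^2 .$$
Entropic OMD has this property with parameters $(\ln|\mathcal A_i|/\eta,\ \eta,\ 1/(8\eta))$ [SALS15].

**Definition 2.1.** A game has *$W$-nonnegative regret* if there is $w\in[1,W]^n$ such that $\sum_iw_i\operatorname{Reg}_i^T\ge0$ for every $T$ and every sequence of profiles.

The players do not know $w$. The case $W=1$ is the condition on the game in [APFS22], in the form verified there for each example. General weights are due to [ZDW25].

**Influence.** Write $j\to i$ if $\mathbf u_i(x)$ depends on $x_j$. This directed graph is also unknown. Its strongly connected components are called *blocks*. The *ancestors* $\operatorname{Anc}(B)$ of a block $B$ are the players with a path to $B$, including those in $B$. The *rank* of $B$ is $|\operatorname{Anc}(B)|$. Every other block inside $\operatorname{Anc}(B)$ has smaller rank.

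## 3 Learning in Games with Nonnegative Regret

**Theorem 3.1.** *There are uncoupled dynamics such that, in every game with $W$-nonnegative regret, the following holds almost surely. For every $\epsilon\in(0,1/2]$, the rounds $1,2,\dots$ can be partitioned into $\mathrm{poly}(d,\log(W/\epsilon))$ intervals so that, on each interval $I$ with more than one round,*
$$\operatorname{gap}(x^{(t)})\le\epsilon\quad\text{and}\quad\|x^{(t)}-x^{(t')}\|_1\le\epsilon\qquad\text{for all }t,t'\in I.$$

The dynamics do not depend on $\epsilon$ or on a horizon. The theorem bounds the number of exceptional rounds; it does not say that they come first.

### 3.1 The Construction

By duality, the game has an unknown point $y^*$ that lies in one half-space for each profile played. The players keep an *anchor* in the intersection of such half-spaces. If the anchor is not an equilibrium, probing close to it produces a half-space that excludes it. Thus an anchor that barely moves must be nearly an equilibrium. The next lemma chooses anchors that rarely move, at every scale.

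**Lemma 3.2.** *Let $K^{(1)}\supseteq K^{(2)}\supseteq\cdots$ be nonempty compact convex subsets of $\mathbb B(0,L)\subset\mathbb R^k$, where $2\le k\le d$ and $L\ge1$. A deterministic online rule selects $z^{(\tau)}\in K^{(\tau)}$ with the following property. For every $\rho\in(0,1]$, time can be partitioned into $O((d+\log(L/\rho))^6)$ intervals, on each of which the selected points have diameter at most $\rho$.*

The remaining difficulty is that information travels only along the influence graph. A block may be unable to send anything to its ancestors, so the players cannot simulate a central algorithm. Each block must search by itself, using half-spaces that are valid only up to an error $\sigma$ caused by its ancestors. The usual extra-gradient argument then gives accuracy about $\sqrt\sigma$. Repeating that loss along a chain of blocks would cost a factor exponential in $n$.

We avoid this by controlling the error that a block passes downstream separately from its equilibrium gap. A search at scale $r$ around the anchor either displaces the anchor or finds a point that passes on an error of only $O(d\sigma/r)$ (Lemma A.4). This loss is linear in $\sigma$, so it can be repeated $n$ times.

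### 3.2 Implications

**Corollary 3.3.** *In the setting of Theorem 3.1, almost surely:*

1. *For every $\epsilon\in(0,1/2]$, at most $\mathrm{poly}(d,\log(W/\epsilon))$ iterates fail to be $\epsilon$-Nash equilibria.*
2. *The iterates converge to a Nash equilibrium.*
3. *For every $p\in(0,2]$,*
$$\sum_{t=1}^\infty\Big(\operatorname{gap}(x^{(t)})^p+\|x^{(t+1)}-x^{(t)}\|_1^p\Big)\le\mathrm{poly}(d,\log W,1/p).$$
*In particular, each player's dynamic regret is at most $\mathrm{poly}(d,\log W)$.*

A standard safeguard protects the players against arbitrary opponents.

**Corollary 3.4.** *For any $\eta>0$, the algorithms can be modified, without changing self-play, to have the RVU property with parameters $((1+1/\eta)\,\mathrm{poly}(d,\log W),\ \eta,\ 1/(8\eta))$. Alternatively, they can guarantee regret $\mathrm{poly}(d,\log W)+O(\sqrt{T\log d})$ against any utilities in $[-1,1]$.*

### 3.3 Prescribed Accuracy and Finite Precision

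For a given $\epsilon$, all exceptional rounds can be placed at the start. The speedup also survives rounding of the feedback.

**Theorem 3.5.** *Fix $\epsilon,\delta\in(0,1/2]$. There are uncoupled dynamics and a number $\xi>0$, with $\log(1/\xi)=O(\log(1/\epsilon)+n\log(dW/\delta))$, such that the following holds in every game with $W$-nonnegative regret. Even if each observed utility is adversarially perturbed by at most $\xi$, with probability at least $1-\delta$ the profile is constant and has gap at most $\epsilon$ after*
$$O\big(n^3d^3\,(n\log(dW)+\log(1/\epsilon))\big)$$
*rounds.*

## 4 A Uniform Linear Rate in Polymatrix Games

Suppose now that player $i$ has a strategy polytope $\mathcal X_i=\{x_i\ge0:C_ix_i=b_i\}\subseteq[0,1]^{d_i}$ containing a strictly positive point. Put $\mathcal X=\prod_i\mathcal X_i$, $d=\sum_id_i$ and $V=\prod_i\ker C_i$. Call the game *affine monotone* if its stacked utility vector satisfies
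$$\mathbf u(x)=Mx+q,\qquad\|\mathbf u(x)\|_\infty\le1\ \text{ on }\mathcal X,\qquad\langle v,Mv\rangle\le0\ \text{ for }v\in V.$$
Here $\operatorname{gap}(x)=\max_{x'\in\mathcal X}\langle\mathbf u(x),x'-x\rangle$, which agrees with Section 2 on simplices.

In a constant-sum polymatrix game, $\langle x,Mx\rangle$ is constant on $\mathcal X$, so $\langle v,Mv\rangle=0$ on $V$. Payoff terms that depend on a single player's action do not change this form on $V$. Hence strategically zero-sum games and their polymatrix versions are covered, under the equal-scale convention of [APFS22]. So are normalized zero-sum extensive-form games in sequence form.

**Theorem 4.1.** *There are deterministic uncoupled dynamics, in which player $i$ knows only $\mathcal X_i$ and $d$, such that in every affine monotone game and every round $t\ge1$,*
$$\operatorname{gap}(x^{(t)})\le6d^{3/2}\exp\!\Big(-\frac{t}{12d^{3/2}}\Big).$$

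The players follow the logarithmic-barrier central path. A Newton step depends on the whole matrix $M$, but each player can recover its own part of the step by fitting a linear recurrence to its own observations. No messages or player indices are used. We assume exact arithmetic and make no claim of numerical stability.

## A Proofs from Section 3

### A.1 Lifted Strategies and Ellipsoids

Let $Y^+=\{y\in\mathbb R^d_{\ge0}:\|y_i\|_1\ge1\text{ for all }i\}$ and $Y=Y^+\cap[0,W]^d$. A subscript $S\subseteq[n]$ restricts to the coordinates of the players in $S$. For $y\in Y^+$, define
$$\pi(y)_i=\frac{y_i}{\|y_i\|_1},\qquad G_i(y)=\mathbf u_i(\pi(y))-u_i(\pi(y))\mathbf 1 .$$
Writing $\operatorname{gap}(y)$ for $\operatorname{gap}(\pi(y))$, we have
$$\langle G_i(y),y_i\rangle=0,\qquad\operatorname{gap}(y)=\sum_i\max_aG_i(y)(a).\tag{1}$$
Each maximum is nonnegative, so every coordinate of $G(y)$ is at most $\operatorname{gap}(y)$.

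Set $L=16d^2W$. We have $\|\pi(y)-\pi(y')\|_1\le2\sqrt d\,\|y-y'\|$. Each coordinate of $G$ lies in $[-2,2]$ and is $2$-Lipschitz in $\pi(y)$ for the $\ell_1$ norm. Thus $G$, $\operatorname{gap}$ and $\pi$ (into $\ell_1$) are $L$-Lipschitz on $Y^+$, and $\|G\|\le L$. Each $Y_S$ lies in $\mathbb B(0,L)$ and has diameter at most $L$. It contains the cube with sides $[1/2,1]$, and hence a ball of radius $1/4$.

**Lemma A.1.** *There is $y^*\in Y$, with $\|y^*\|_1\le nW$, such that $\langle G_S(y),y_S^*\rangle\ge0$ for every $y\in Y^+$ and every set $S$ closed under taking ancestors.*

*Proof.* Put $f(x',a)=\sum_iw_i(u_i(x_i',a_{-i})-u_i(a))$. Applied to sequences of pure profiles, Definition 2.1 gives $\max_{x'}\mathbb E_{a\sim\nu}f(x',a)\ge0$ for every rational distribution $\nu$. By continuity this holds for every $\nu$. Since $f$ is affine in $x'$, the minimax theorem gives $x^*$ with $f(x^*,a)\ge0$ for all $a$. Set $y_i^*=w_ix_i^*$ and average over $a\sim\pi(y)$. This proves the case $S=[n]$.

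For general $S$, replace $y_i$ by $y_i^*$ for each $i\notin S$. This leaves $G_S$ unchanged, and the terms outside $S$ vanish by (1). ∎

Call $\Lambda_B(y)=\langle G_B(y),y_B^*\rangle$ the *slack* of block $B$. It depends only on $y_{\operatorname{Anc}(B)}$, and Lemma A.1 gives
$$\Lambda_B(y)\ge-\sum_{\text{blocks }B'\subseteq\operatorname{Anc}(B),\ B'\ne B}\Lambda_{B'}(y).\tag{2}$$

For an ellipsoid $E$ with center $c$, put $\omega(E,g)=\max_{v\in E}\langle g,v-c\rangle$.

**Fact A.2** (Shallow cuts; see [BGT81]). *Let $E\subset\mathbb R^k$ with $2\le k\le d$, and let $g\ne0$. The set $\{v\in E:\langle g,v-c\rangle\ge-\omega(E,g)/(2d)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(12d)}\operatorname{vol}(E)$.*

Indeed, the standard update at depth $-1/(2k)$ has volume ratio
$$\frac{k+1/2}{k+1}\Big(\frac{k^2-1/4}{k^2-1}\Big)^{(k-1)/2}\le e^{-1/(8(k+1))}.$$
We call this update *cutting $E$ with $g$*. If $c$ lies outside a closed convex set, a separating hyperplane gives a cut that preserves the part of that set in $E$. Starting from a ball of radius $R$, the ellipsoid can still contain a ball of radius $r$ only if at most $12d^2\ln(R/r)$ cuts have been made.

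For $\sigma\in(0,1]$, define
$$Z_B(\sigma)=Y_B\cap\mathbb B(y_B^*,\sigma/L),\qquad J(\sigma)=\lceil12d^2\ln(4L^3/\sigma)\rceil .$$
The set $Z_B(\sigma)$ contains $y_B^*+(\sigma/L^2)(Y_B-y_B^*)$, and hence a ball of radius $\sigma/(4L^2)$. So a sequence of cuts that starts from $\mathbb B(0,L)$ and preserves $Z_B(\sigma)$ has length at most $J(\sigma)$. Also,
$$\|g\|\le L,\quad\langle g,y_B^*\rangle\ge-\sigma\quad\Longrightarrow\quad\langle g,v\rangle\ge-2\sigma\ \text{ for all }v\in Z_B(\sigma).\tag{3}$$

### A.2 Proof of Lemma 3.2

Put $\ell_1=13d^2$ and $\ell_{j+1}=\ell_j^2$. Let $R_0=L$, $c_0=0$, and $R_j=2^{-\ell_j}L$ for $j\ge1$. At time $\tau$ we use the *scales* $j\ge1$ with $\ell_j\le\tau$. Scale $j$ stores an ellipsoid $E_j$ with center $c_j$. Write
$$Q_0=K^{(\tau)},\qquad Q_j=Q_{j-1}\cap\mathbb B(c_j,R_j).$$
Process the scales in increasing order:

1. If scale $j$ is new, or a smaller-index scale was reset or cut at this time, reset $E_j$ to $\mathbb B(c_{j-1},2R_{j-1})$.
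2. While $c_j\notin Q_{j-1}+\mathbb B(0,R_j)$, cut $E_j$ with a hyperplane separating $c_j$ from that set.

Select the minimum-norm point of the last set $Q_j$ in use.

By induction on $j$, the set $Q_{j-1}$ is nonempty and $E_j\supseteq Q_{j-1}+\mathbb B(0,R_j)$. The inclusion holds at a reset because $Q_{j-1}\subseteq\mathbb B(c_{j-1},R_{j-1})$. Cuts preserve it, and $Q_{j-1}$ only shrinks between resets. The number of cuts between resets is therefore at most
$$12d^2\ln(2R_{j-1}/R_j)\le12d^2\ell_j .$$
In particular the loop terminates, and then $Q_j$ is nonempty.

Let $O_j$ count all resets and cuts at scale $j$, with $O_0=1$. Scale $1$ is reset once. For $j>1$, charge the first reset to the earlier creation of scale $j-1$, and each later reset to a simultaneous operation at scale $j-1$. Thus
$$O_j\le(1+12d^2\ell_j)O_{j-1}\le\ell_1\ell_jO_{j-1}.$$
Since $\ell_1\cdots\ell_j=\ell_j^2/\ell_1$ and $\ell_1^{j-1}\le\ell_j$, we obtain $O_j\le\ell_j^3$.

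Given $\rho$, take the least $j$ with $\ell_j\ge\lambda:=\log_2(2L/\rho)$. Then $\ell_j\le\max\{13d^2,\lambda^2\}$. Make each time before $\ell_j$ a singleton, and afterwards start a new interval whenever scale $j$ is reset or cut. This gives at most $\ell_j+\ell_j^3$ intervals. On each of the later ones, the selected points lie in a fixed ball of radius $R_j\le\rho/2$. ∎

### A.3 Relaying Observations

**Lemma A.3.** *Suppose each player holds a list of numbers in $[-2,2]$. The lengths are public and sum to $N\ge1$. Fix a profile $x$ and $\theta\in(0,1]$. In $O(n^2N)$ rounds, with each player $j$ playing in $(1-\theta)x_j+\theta\Delta(\mathcal A_j)$, every player almost surely learns its incoming edges and the lists of all its ancestors.*

*Proof.* Player $j$ draws $b_j,b_j'$ independently and uniformly from the indicated simplex. In $n+1$ *calibration* rounds, the players play $b$ and then each profile $(b_j',b_{-j})$. If $j\to i$, the difference $\mathbf u_i(b_j',b_{-j})-\mathbf u_i(b)$ is a nonzero polynomial in the draws, and so is almost surely nonzero. Otherwise it is zero. This identifies the incoming edges.

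To send $\lambda\in[0,1]$, player $j$ plays $(1-\lambda)b_j+\lambda b_j'$ while the others play $b_{-j}$. Each $i$ with $j\to i$ recovers $\lambda$ by linearity. Encode a number $v$ as $(v+2)/5$, and "unknown" as $1$. In one sweep, the players take turns sending their current versions of all $N$ entries. After $n$ sweeps, each list has traversed every simple path from its owner. ∎

Initially the players find their incoming edges and relay them. After $O(n^4)$ rounds, each player knows the influence graph on its ancestors.

The remaining rounds are grouped into *steps* of $O(n^2d)$ rounds. In step $\tau$, each block $B$ picks a point $y_B^{(\tau)}\in Y_B^+$. The players play $\pi(y^{(\tau)})$ once, compute their vectors $G_i(y^{(\tau)})$, and relay them using $x=\pi(y^{(\tau)})$ and $\theta=2^{-\tau}$. Almost surely every relay succeeds, and we work on this event.

The rules below are deterministic, and those of a block use only its ancestors' data. Each player can therefore execute the rules of its own block and of all its ancestor blocks.

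### A.4 The Dynamics

Block $B$ maintains a convex set $K_B$, initially $Y_B$. At the start of step $\tau$, it selects its anchor $z_B^{(\tau)}\in K_B$ by Lemma 3.2.

Step $\tau$ has *level* $m\ge1$ if $\tau\equiv2^{m-1}\pmod{2^m}$. The parameters of level $m$ are
$$r=r_m=L^{-2^m},\qquad\sigma_s=r^{2(n+1-s)}\ \ (1\le s\le n+1),\qquad\rho_m=\sigma_1/L,\qquad N_m=d+1+J(\sigma_1).$$
The steps of level $m$ are grouped into consecutive *tests*. A test consists of an opening step followed by $n$ stages of $N_m$ steps each. Its *span* is the interval of steps, of all levels, from its opening through the next opening of level $m$. Tests of different levels share the sets $K_B$ and the anchors, and have otherwise separate states.

Fix a test, and let $z$ be the joint anchor at its opening. A block $B$ of rank $s$ puts $\sigma=\sigma_s$ and acts as follows.

1. **Opening.** It picks $z_B$. If every coordinate of $G_{\operatorname{Anc}(B)}(z)$ is at most $\sigma_1$, it is *idle* and picks $z_B$ throughout the test. Otherwise it is *active* and picks $z_B$ until stage $s$.
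2. **Probes.** In stage $s$, an active block first picks $z_B+re_a$ for each of its coordinates $a$, one per step.
3. **Search.** It then sets $E=\mathbb B(0,L)$. In each following step, it cuts $E$ with separating hyperplanes until the center $c$ lies in $Y_B$. It picks $y_B=(1-r)z_B+rc$ and obtains $g=G_B(y)$. If $\omega(E,g)>8d\sigma/r$, it cuts $E$ with $g$. Otherwise it *settles*: the search ends, and it picks this $y_B$ for the rest of the test.
4. **Recording.** After each probe or search step, with $g=G_B(y)$, it intersects $K_B$ with $\{v:\langle g,v\rangle\ge-\sigma\}$.
5. **Withdrawal.** Suppose that, at the start of any step in the span, some block $B'\subseteq\operatorname{Anc}(B)$ has its anchor farther than $\rho_m$ from $z_{B'}$. Then $B$ *withdraws*. It abandons rules 1–4 and picks its current anchor in all remaining steps of this test.

When a block withdraws, so do all its descendants. Each coordinate picked by a block that has not withdrawn is within $rW$ of $z$, and hence within $rW+\rho_m\le2rW$ of the current anchor. Therefore every step of level $m$ satisfies
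$$\|y^{(\tau)}-z^{(\tau)}\|\le Lr_m.\tag{4}$$

**Lemma A.4.** *The rules are well defined, and $y_B^*\in K_B$ at all times. In every test, a block $B$ of rank $s$ satisfies the following as long as it has not withdrawn.*

1. *If active, it settles by the end of stage $s$.*
2. *In all steps of the test after stage $s$, its slack is at most $\sigma_{s+1}/n$.*

*Moreover, if no block withdraws during the span of a level-$m$ test, then $\operatorname{gap}(z)\le L^3r_m$.*

*Proof.* We use induction on the rank, for all tests at once. This is possible because the evolution of a block depends only on its ancestors.

Consider a probe or search step of $B$. No ancestor has withdrawn. By induction, every other ancestor block has slack at most $\sigma/n$. Thus (2) gives
$$\langle g,y_B^*\rangle\ge-\sigma.\tag{5}$$
Recording therefore never removes $y_B^*$, and the anchors of $B$ are always defined.

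The next anchor $z_B'$ satisfies $\langle g,z_B'\rangle\ge-\sigma$. Unless $B$ withdraws at the very next step, $\|z_B'-z_B\|\le\rho_m$, and so
$$\langle g,z_B\rangle\ge-\sigma-L\rho_m\ge-2\sigma.\tag{6}$$

In a search step, (1) gives $(1-r)\langle g,z_B\rangle+r\langle g,c\rangle=0$. Hence $\langle g,c\rangle\le2\sigma/r$. If the block cuts with $g$, then (3) and (5) show that
$$\langle g,v-c\rangle\ge-4\sigma/r\ge-\omega(E,g)/(2d)\qquad\text{for all }v\in Z_B(\sigma).$$
All cuts thus preserve $Z_B(\sigma)$. There are at most $J(\sigma)\le J(\sigma_1)$ of them, which proves item 1.

When the block settles, $y_B^*\in E$. Since $10nd\le1/r$,
$$\Lambda_B(y)\le\langle g,c\rangle+\omega(E,g)\le\frac{10d\sigma}{r}\le\frac{\sigma}{nr^2}=\frac{\sigma_{s+1}}n .$$
Its ancestors are idle or have settled, so this slack is unchanged in later steps of the test, until $B$ withdraws. If instead $B$ is idle, all its ancestors are idle too. Its slack is then $\Lambda_B(z)\le nW\sigma_1\le\sigma_{s+1}/n$. This proves item 2.

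Finally, suppose no block withdraws. The coordinates of $G(z)$ in idle blocks are at most $\sigma_1\le r$. For a coordinate $a$ of an active block, consider its probe. By (1) and (6),
$$g(a)=-\langle g,z_B\rangle/r\le2\sigma/r\le2r .$$
In that step $\|y-z\|\le Lr$, so $G(z)(a)\le(2+L^2)r$. Summing over players gives $\operatorname{gap}(z)\le n(2+L^2)r\le L^3r$. ∎

### A.5 Proofs of Theorem 3.1 and its Corollaries

*Proof of Theorem 3.1.* Here "polynomial" means at most $\mathrm{poly}(d,\log(W/\epsilon))$. Apply Lemma 3.2 to every block with accuracy $\rho/n$, and take the common refinement. We obtain a *$\rho$-partition* of the steps into $\mathrm{poly}(d,\log(W/\rho))$ intervals, on each of which the joint anchors have diameter at most $\rho$.

**Claim A.5.** *Only polynomially many steps have $\operatorname{gap}(z^{(\tau)})>\epsilon$.*

Take the least $m$ with $2L^3r_m\le\epsilon$. Then $m\ge2$ and $r_m=r_{m-1}^2>(\epsilon/(2L^3))^2$. Hence $2^m$, $\log(1/\rho_m)$ and $N_m$ are polynomial. The spans of level $m$ have polynomial length $2^m(1+nN_m)+1$, and they cover all steps from $2^{m-1}$ onwards.

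All but polynomially many of these spans lie within one interval of the $\rho_m$-partition. In such a span no block withdraws from the test. By Lemma A.4, every anchor in the span has gap at most $L^3r_m+L\rho_m\le\epsilon$. This proves the claim.

**Claim A.6.** *Only polynomially many steps have $\|y^{(\tau)}-z^{(\tau)}\|>\epsilon$.*

By (4), only levels with $Lr_m>\epsilon$ matter. These satisfy $2^m\le\log_2(L/\epsilon)$ and $\log(1/\sigma_1)\le2n\log(L/\epsilon)$. So there are polynomially many such levels, and their spans have polynomial length. Fix one of them.

By Claim A.5 with accuracy $\sigma_1$, only polynomially many of its tests open with $\operatorname{gap}(z)>\sigma_1$. Only polynomially many of its spans meet two intervals of the $\epsilon$-partition. In every other test all blocks are idle, so each picks either $z_B$ or its current anchor. Then $\|y^{(\tau)}-z^{(\tau)}\|\le\|z-z^{(\tau)}\|\le\epsilon$, proving the claim.

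Now put $\epsilon'=\epsilon/(5L)$. Refine the $\epsilon'$-partition by isolating the steps that are exceptional in either claim at accuracy $\epsilon'$, and those with $2^{-\tau}>\epsilon'$. Split these steps, and the initial relay, into single rounds. The number of intervals remains polynomial.

A round $t$ in any other step $\tau$ satisfies $\|x^{(t)}-\pi(y^{(\tau)})\|_1\le2n\epsilon'$. The gap is $2n$-Lipschitz in the profile for the $\ell_1$ norm. Therefore
$$\operatorname{gap}(x^{(t)})\le(1+L+4n^2)\epsilon'\le\epsilon,\qquad\|x^{(t)}-\pi(z^{(\tau)})\|_1\le2L\epsilon'.$$
Two such rounds in the same interval are at distance at most $5L\epsilon'=\epsilon$. ∎

*Proof of Corollary 3.3.* Let $Q(\epsilon)$ be the bound on the number of intervals. At most $Q(\epsilon)$ gaps, and at most $Q(\epsilon)$ moves, exceed $\epsilon$. This gives item 1. For each $\epsilon$, the last interval is infinite. The iterates are therefore Cauchy and their limit has gap zero, which gives item 2.

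Gaps and moves are at most $2n$. Each of the two sums in item 3 is thus at most
$$(2n)^pQ(1/2)+\sum_{k\ge1}2^{-kp}Q(2^{-k-1})\le\mathrm{poly}(d,\log W,1/p).$$
Dynamic regret is at most the sum of the gaps. ∎

*Proof of Corollary 3.4.* Let $\alpha_0=\mathrm{poly}(d,\log W)$ bound both the regret and the second-order path length in self-play. A player switches permanently to entropic OMD if its own regret or second-order path length exceeds $\alpha_0$. It also switches if a rule cannot be executed within the bounds proved above. Almost surely, no switch occurs in self-play.

Before a switch, regret is at most $\alpha_0+2$. The second-order path length up to and including the switching move is at most $\alpha_0+8$. Adding the RVU bound of OMD gives the claim with
$$\alpha=\alpha_0+2+\frac{\ln|\mathcal A_i|}{\eta}+\frac{\alpha_0+8}{8\eta}.$$
For the second statement, switch instead to multiplicative weights with decreasing learning rate. ∎

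### A.6 Proof of Theorem 3.5

In this subsection, set
$$\sigma_s=\epsilon^2L^{s-n-4},\qquad\zeta=\frac{\sigma_1}{L},\qquad q=\frac{\delta}{8nd^2},\qquad\chi=\frac{q^n\zeta}{4n},\qquad\xi=\frac{\chi\zeta}{40}.$$

**Noisy relays.** Calibrate once, as in Lemma A.3, with $\theta=1$. Player $i$ records an edge $j\to i$ if the two observed vectors differ by at least $\chi$ in some coordinate. Using that coordinate, it recovers a transmitted $\lambda$ with error at most $2\xi/\chi=\zeta/20$. Codes of distinct multiples of $\zeta$ are at least $\zeta/5$ apart. Hence multiples of $\zeta$ in $[-2,2]$ are relayed exactly along recorded edges.

Define ancestors, blocks and ranks using the recorded graph. Each player reports its observed $G_i$ rounded to such multiples. Every reported coordinate is within $2\zeta$ of the true value.

**Unrecorded edges are weak.** Let $f$ be affine on a simplex with $k\ge2$ vertices, and let $b$ be uniform on that simplex. We claim that
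$$\Pr\big[\,|f(b)|<q\max|f|\,\big]\le4kq.\tag{7}$$
Take a vertex $v$ maximizing $|f|$ and write $b=v+R(v'-v)$, with $v'$ in the opposite facet. Then $R\in[0,1]$ is independent of $v'$ and has density $(k-1)R^{k-2}\le k$. Given $v'$, the event requires $|f(v')-f(v)|\ge|f(v)|/2$. It then confines $R$ to an interval of length at most $4q$, proving (7).

For $j\ne i$, each coordinate $f$ of $\mathbf u_i(b_j',b_{-j})-\mathbf u_i(b)$ is separately affine in $n$ independent simplex variables. These simplices have at most $2d$ vertices in total. Start at a maximizer of $|f|$ and replace its variables by the random ones, one at a time. By (7), $|f|\ge q^n\max|f|$ except with probability $8dq$. There are at most $nd$ such functions, so this holds for all of them with probability at least $1-\delta$. We work on this event.

For an unrecorded edge, $|f|\le\chi+2\xi\le2\chi$ at the draws, and hence $\max|f|\le2\chi/q^n$. Changing all players outside $\operatorname{Anc}(B)$ therefore changes each coordinate of $G_B$ by at most $4n\chi/q^n=\zeta$. The proof of Lemma A.1 now gives (2) with an additional term $-nW\zeta$ on the right.

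**The dynamics.** There are $n$ stages of $2(J(\sigma_1)+1)$ steps each. A block $B$ of rank $s$ picks the all-ones vector until stage $s$. It then sets $\sigma=\sigma_s$ and $E=\mathbb B(0,L)$, and repeats the following.

1. Cut with separating hyperplanes until the center $c$ lies in $Y_B$.
2. Pick $c$. Let $g'$ be the reported vector of $B$, and let $h$ be its positive part.
3. Pick $y_B=c+h/(2L)$, and let $g$ be the reported vector.
4. If $\omega(E,g)>6d\sigma$, cut with $g$. Otherwise stop, and pick $y_B$ from then on.

After stage $n$, the relays cease and the players repeat $\pi(y)$ forever. The number of preceding rounds is $O(n^3d\,J(\sigma_1))$, as claimed.

**Analysis.** We show by induction on $s$ that $B$ stops within its stage and afterwards has slack at most $\sigma_{s+1}/(2n)$. By the induction hypothesis, the approximate form of (2), and the reporting error,
$$\langle g,y_B^*\rangle\ge-\sigma/2-3nW\zeta\ge-\sigma.\tag{8}$$

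The other ancestor blocks pick the same points in steps 2 and 3. Lipschitz continuity, the weak edges and the two reporting errors give
$$\|g-g'\|\le\|h\|/2+5\sqrt d\,\zeta.\tag{9}$$
Since $\langle g',h\rangle=\|h\|^2$ and $\|h\|\le2\sqrt d$, it follows that $\langle g,h\rangle\ge\|h\|^2/2-10d\zeta$. By (1), $|\langle g,y_B\rangle|\le4dW\zeta$. Consequently,
$$\langle g,c\rangle=\langle g,y_B\rangle-\frac{\langle g,h\rangle}{2L}\le\sigma-\frac{\|h\|^2}{4L}.\tag{10}$$

By (3), (8) and (10), every $v\in Z_B(\sigma)$ has $\langle g,v-c\rangle\ge-3\sigma$. So all cuts preserve $Z_B(\sigma)$, and the block stops in time. At that moment,
$$-\sigma\le\langle g,y_B^*\rangle\le\langle g,c\rangle+\omega(E,g)\le7d\sigma-\frac{\|h\|^2}{4L}.$$
In all later steps, each coordinate of $G_B$ is within $3\zeta$ of $g$. The slack is then at most $7d\sigma+3nW\zeta\le8d\sigma\le\sigma_{s+1}/(2n)$, which completes the induction.

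The last display also gives $\|h\|^2\le32dL\sigma\le L^2\sigma$. By (9), every coordinate of $G_B$ at the final profile is at most $\frac32\|h\|+8\sqrt d\,\zeta\le2L\sqrt\sigma$. The final gap is therefore at most $2nL\sqrt{\sigma_n}\le\epsilon$. ∎

## B Proofs from Section 4

### B.1 The Dynamics

For a strictly positive $x\in\mathcal X$, let $D=\operatorname{diag}(x)$, and let $P$ be the orthogonal projection onto $D^{-1}V$. Both matrices are block diagonal over players, and each player knows its own block. Define
$$g(x,\mu)=P\big(D\,\mathbf u(x)/\mu+\mathbf 1\big),\qquad\theta=\frac1{6\sqrt d}.$$

Initially $\mu=2\sqrt d$, and $x_i$ maximizes $\sum_a\ln x_i(a)$ over $\mathcal X_i$. Play proceeds in phases of $2d$ rounds. In each phase, put $\beta=1+2\sqrt d/\mu$ and $\kappa=\min\{1,\mu\}$.

1. Play $x$, and set $v^0=g(x,\mu)$.
2. For $k=0,\dots,2d-2$, play $\tilde x^k=x+\kappa\beta^{-k}Dv^k$, and set
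$$v^{k+1}=v^k-\frac{\beta^k}{\kappa\mu}\,PD\big(\mathbf u(\tilde x^k)-\mathbf u(x)\big).$$
3. Each player $i$ finds any real numbers $p_1,\dots,p_d$ satisfying
$$v_i^k+\sum_{l=1}^dp_l\,v_i^{k+l}=0\qquad(k=0,\dots,d-1),\tag{11}$$
and sets $h_i=-\sum_{l=1}^dp_l\,v_i^{l-1}$.
4. Replace $x$ by $x^+=x+Dh$, and $\mu$ by $(1-\theta)\mu$.

Each player computes its part from its own feedback. Different players may find different solutions of (11).

### B.2 Proof of Theorem 4.1

We prove that every phase starts with a strictly positive $x\in\mathcal X$ satisfying
$$\|g(x,\mu)\|\le1/2.\tag{12}$$
Initially, optimality of $x$ gives $P\mathbf 1=0$, so $\|g(x,\mu)\|\le\sqrt d/\mu=1/2$. Assume the invariant at the start of a phase, and put
$$H=I-PDMDP/\mu .$$
Monotonicity gives $\langle v,Hv\rangle\ge\|v\|^2$ for all $v\in\mathbb R^d$. In particular, $H$ is invertible.

**Claim B.1.** *All points played are feasible, (11) has a solution, and $h=H^{-1}v^0$.*

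*Proof.* If $v=Pv$ and $\|v\|\le1$, then $x+Dv\in\mathcal X$. Hence $\|MDv\|_\infty\le2$. Since $D$ has entries at most $1$, the map $H$ has norm at most $\beta$ on the range of $P$, which it preserves. By induction, $v^k=H^kv^0$ and $\|v^k\|\le\beta^k$. Thus $x+\beta^{-k}Dv^k\in\mathcal X$, and $\tilde x^k\in\mathcal X$ by convexity.

Write $\varphi(\lambda)=1+\sum_lp_l\lambda^l$. Then (11) says that $(H^k\varphi(H)v^0)_i=0$ for $0\le k<d$. By the Cayley–Hamilton theorem, $\varphi(\lambda)=\det(H-\lambda I)/\det H$ is a solution. The same theorem expresses $H^{-1}$ as a polynomial in $H$ of degree less than $d$. Every solution therefore satisfies
$$0=(H^{-1}\varphi(H)v^0)_i=(H^{-1}v^0)_i+\sum_{l=1}^dp_l\,v_i^{l-1}.\qquad∎$$

**Claim B.2.** *The invariant holds at the start of the next phase.*

*Proof.* From $Hh=v^0$ we get $Ph=h$ and $\|h\|^2\le\langle h,v^0\rangle$. So $\|h\|\le1/2$, and $x^+$ is feasible and strictly positive. Moreover,
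$$P\big(D\,\mathbf u(x^+)/\mu+\mathbf 1-h\big)=v^0-Hh=0.$$
Equivalently, $\mathbf u(x^+)/\mu+D^{-1}(\mathbf 1-h)$ is orthogonal to $V$.

Let $D^+=D\operatorname{diag}(\mathbf 1+h)$ and $P^+$ be the matrices at $x^+$, and let $h^2$ be the coordinatewise square of $h$. Multiplying by $D^+$ shows that $D^+\mathbf u(x^+)/\mu+\mathbf 1-h^2$ is orthogonal to $(D^+)^{-1}V$. Hence $g(x^+,\mu)=P^+h^2$, which has norm at most $1/4$. Finally,
$$\|g(x^+,(1-\theta)\mu)\|=\frac{\|g(x^+,\mu)-\theta P^+\mathbf 1\|}{1-\theta}\le\frac{1/4+1/6}{5/6}=\frac12.\qquad∎$$

It remains to bound the gap in every round. Write $g=g(x,\mu)$. For $x'\in\mathcal X$, the vector $v=D^{-1}(x'-x)$ satisfies $Pv=v$ and $-v\le\mathbf 1$. By (12), the coordinates of $\mathbf 1-g$ lie in $[1/2,3/2]$. Thus
$$\langle\mathbf u(x),x'-x\rangle=\mu\langle\mathbf 1-g,-v\rangle\le\tfrac32d\mu,$$
and $\operatorname{gap}(x)\le\frac32d\mu$.

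By monotonicity, $x\mapsto\langle\mathbf u(x),x'-x\rangle$ is convex on $\mathcal X$ for each $x'$. So the gap is convex, and it takes values in $[0,d]$. Since $\tilde x^k=(1-\kappa)x+\kappa(x+\beta^{-k}Dv^k)$,
$$\operatorname{gap}(\tilde x^k)\le\tfrac32d\mu+\kappa d\le\tfrac52d\mu .$$
In round $t$ we have $\mu=2\sqrt d\,(1-\theta)^{\lfloor(t-1)/(2d)\rfloor}$, and the exponent is at least $t/(2d)-1$. Therefore
$$\operatorname{gap}(x^{(t)})\le5e^{1/6}d^{3/2}\exp\!\Big(-\frac{t}{12d^{3/2}}\Big)\le6d^{3/2}\exp\!\Big(-\frac{t}{12d^{3/2}}\Big).\qquad∎$$
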